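# Optimal Hausdorff archives for linear three-objective fronts: the simplex lattice and a sharp covering inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** For bi-objective problems with a linear Pareto front, the optimal archives of the averaged Hausdorff indicator $\Delta_p$ are known exactly. We obtain the three-objective counterpart for $p=\infty$, the Euclidean Hausdorff distance, when the front is an equilateral triangle. For every $n\ge5$, the unique optimal archive of size $n(n+1)/2$ is the simplex-lattice design, contracted towards its centroid by the factor $(n-1)/n$. This follows from a sharp inequality: if $m$ unit discs cover an equilateral triangle of side $\sqrt3\,\kappa$, where $\kappa\ge5$ is real, then $m\ge\kappa(\kappa+1)/2$. Together with Melissen's results for $n\le4$, it shows that the lattice covering of the triangle is optimal for every triangular number of discs, as had been conjectured.

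**Keywords** Multiobjective optimization · $\Delta_p$ indicator · Hausdorff distance · Simplex-lattice design · Circle covering

## 1 Introduction

Numerical methods for multiobjective optimization represent the Pareto front by a finite archive. The averaged Hausdorff distance $\Delta_p$ [12] measures the quality of this representation, and its minimizers show what the indicator means by an even spread. Rudolph et al. [11] determined these minimizers for linear bi-objective fronts, where they are the midpoints of equal subsegments. They also treated circular fronts, and they named three objectives as the next step.

For three normalized objectives, the standard linear front is an equilateral triangle. The standard candidate archive is the simplex-lattice design of Das and Dennis [3], which supplies the reference points of algorithms such as NSGA-III [4]. Optimal archives on this front have been approximated numerically for many indicators [14]. For the hypervolume, the uniform design is not always optimal [13]. For the covering radius on general fronts, designs within a constant factor of the optimum are available [15].

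For $p=\infty$ the question is a classical one in discrete geometry: cover an equilateral triangle with $m$ equal discs of least radius. Kershner's theorem [7] gives the leading term, nearly optimal coverings are asymptotically hexagonal [6], and several inequalities for finite coverings are known [1,2,5]. These results do not identify the optimal covering. Melissen [8] found the optimum for $m\le6$ and $m=9,10$, and Nurmela [9] computed conjecturally optimal coverings up to $m=36$. For triangular numbers $m=n(n+1)/2$ the lattice covering is the conjectured optimum. To our knowledge this was open for every $n\ge5$, although the analogous packing problem was solved by Oler [10] in 1961.

This paper has two results. First, we prove that $m$ unit discs can cover an equilateral triangle $K$ of side at least $5\sqrt3$ only if

$$\frac{3\sqrt3}{2}\,m\ \ge\ \operatorname{area}(K)+\frac14\operatorname{perimeter}(K), \tag{1}$$

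with equality only for the lattice covering. Second, we deduce the unique optimal $\Delta_\infty$ archive for every triangular size $m\ge15$, and a lower bound for all other sizes $m\ge 15$.

The proof starts from the classical decomposition of a covering into Voronoi cells and dual triangles [1,5]. It distributes the difference of the two sides of (1) over the vertices of the Voronoi diagram. Interior vertices contribute nonnegative amounts. Boundary vertices need not, because a row of discs along a side gains from being denser than the lattice. We cancel this gain by a discharging argument. The new ingredient is the transfer rule, which depends on the directions of the intersection points of neighbouring circles and is affine in their position.

Section 2 fixes the notation. Section 3 constructs the transfers and proves the local estimates. Section 4 contains the main theorems, and Sect. 5 concludes.

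## 2 Background

**Definition 1** For compact sets $Y,F^*\subset\mathbb R^3$ and the Euclidean norm, the *Hausdorff distance* is

$$\Delta_\infty(Y,F^*)=\max\Big\{\max_{y\in Y}d(y,F^*),\ \max_{z\in F^*}d(z,Y)\Big\}.$$

An archive of size $m$ is *optimal* if its image $Y$ in objective space minimizes this value. We identify archives with their images.

We consider the front $F^*=\{z\in\mathbb R^3: z\ge0,\ z_1+z_2+z_3=1\}$. Any other equilateral triangle reduces to it by a similarity.

**Definition 2** The *centred simplex lattice* of order $n$ is

$$Y_n=\Big\{\tfrac1n\big(i_1+\tfrac13,\ i_2+\tfrac13,\ i_3+\tfrac13\big):\ i_j\in\mathbb N_0,\ i_1+i_2+i_3=n-1\Big\}.$$

It has $n(n+1)/2$ points. For $n\ge 2$ it is the design of Das and Dennis with $n-1$ divisions, contracted by the factor $(n-1)/n$. The same formula with two coordinates and $\frac12$ in place of $\frac13$ gives the optimal archives of [11, Theorem 3].

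Divide $F^*$ into $n^2$ congruent equilateral triangles. Then $Y_n$ consists of the centroids of those oriented like $F^*$. The circumdisc of each such triangle contains the centroids of the adjacent triangles. Hence these discs cover $F^*$, and

$$\Delta_\infty(Y_n,F^*)=\frac{\sqrt{2/3}}{n}. \tag{2}$$

Throughout, $1^\circ$ denotes the real number $\pi/180$. We write $e(\alpha)=(\cos\alpha,\sin\alpha)$ and $x_+=\max(x,0)$. The number $t=3\sqrt3/4$ is the largest area of a triangle with circumradius at most 1. Only the equilateral triangle of side $\sqrt3$ attains it.

## 3 Local estimates for coverings

Let $K$ be an equilateral triangle of side $\sqrt3\,\kappa$ and height $H=3\kappa/2$. In this section we assume $H\ge7.4$ and put $N=H+1$.

Number the corners $1,2,3$ as bottom left, bottom right and top. Let $d_j$ be the distance to the line through the side opposite corner $j$. On $K$ we have $d_1+d_2+d_3=H$ and $\nabla d_j=e(\alpha_j)$, where

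$$\alpha_1=210^\circ,\qquad\alpha_2=-30^\circ,\qquad\alpha_3=90^\circ .$$

Let $K$ be covered by unit discs around $m$ distinct interior points, called *sites*. We assume general position: at most three Voronoi cells meet in a point of $K$, at most two in a point of $\partial K$, and each corner lies in only one cell.

### 3.1 Deficits

Each vertex $w$ of the Voronoi diagram in $K$ has distance $\rho\le1$ from its nearest sites. We define its *deficit* $D(w)$ as follows.

- For an *interior vertex* with sites $a,b,c$, put $D=t-\operatorname{area}(abc)$.
- For a *boundary vertex* with sites $a,b$, let $h$ be the mean of their distances to the side containing $w$. Let $\ell$ be the distance between their projections onto that side. Put $D=t-\ell(h+\frac14)$.
- For a *corner* with site $a$, let $\tau\in[0,30^\circ]$ be the angle between $a-w$ and the bisector. Put $D=\frac{\sqrt3}4(2-\rho^2\cos2\tau-\rho\cos\tau)$.

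**Lemma 1** $\displaystyle\sum_wD(w)=2t\Big(m-\frac{\kappa(\kappa+1)}2\Big)$.

*Proof* Decompose each cell into triangles with apex at its site. Split each triangle at the foot of its altitude into two signed right triangles, and assign these to the two endpoints of the edge. Split the edges on $\partial K$ in the same way.

An interior vertex receives the area of $abc$. A boundary vertex receives area $\ell h$ and length $\ell$. A corner receives area $\frac{\sqrt3}4\rho^2\cos2\tau$ and length $\sqrt3\rho\cos\tau$. Thus $D$ equals $t$, or $2t/3$ at a corner, minus the area and a quarter of the length received.

By Euler's formula there are $2m-2$ vertices besides the corners. Finally, $K$ has area $t\kappa^2$ and perimeter $4t\kappa$. □

Boundary deficits can be negative. For example, $\rho=1$, $h=\cos50^\circ$ and $\ell=2\sin50^\circ$ give $D\approx-0.069$.

### 3.2 Transfers

Put $L=64^\circ/3$ and $M=6^\circ$. Let $\psi$ be the odd function with $\psi(u+180^\circ)=-\psi(u)$ and

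$$\psi(u)=\begin{cases}\frac34u-\frac{u^2}{2L},&0\le u\le16^\circ,\\[2pt] \frac14(40^\circ-u),&16^\circ\le u\le40^\circ,\\[2pt] 0,&40^\circ\le u\le90^\circ.\end{cases}$$

It is continuous and satisfies $\psi(180^\circ-u)=\psi(u)$. On $[0,180^\circ]$ we have $0\le\psi(u)\le\min(M,\frac34u)$.

Set $\Psi_j(\alpha)=-\psi(\alpha-\alpha_j)$. For a vector $v=2\cos\beta\,e(\varphi)$ with $0\le\beta<90^\circ$, define

$$f_j(v)=\Psi_j(\varphi+\beta)+\Psi_j(\varphi-\beta).$$

Then $f_j(-v)=-f_j(v)$. The angles $\varphi\pm\beta$ are the directions from $a$ to the intersection points of the unit circles around $a$ and $a+v$. For $-30^\circ\le x\le60^\circ$, put

$$g(x)=\tfrac12\big(\psi(x)+\psi(60^\circ+x)\big),\qquad \chi(x)=\psi(x)-\psi(60^\circ+x).$$

Each edge of the diagram gives opposite amounts to its two endpoints.

- The edge between the cells of $a$ and $b$ gives $\sum_jd_j\big(\frac{a+b}2\big)f_j(b-a)$ to the endpoint that lies further to the left when looking from $a$ to $b$.
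- Consider an edge of the cell of $a$ on the side running counterclockwise from corner $i$ to corner $j$. It gives $(d_j-d_i)(a)\,g(x)$ to its terminal point, where $\sin(30^\circ+x)$ is the distance from $a$ to that side.

These rules are invariant under the symmetries of $K$. Let $\Phi(w)$ be the total received by $w$, and put $s(w)=N D(w)-\Phi(w)$. The transfers cancel, so Lemma 1 gives

$$\sum_ws(w)=2tN\Big(m-\frac{\kappa(\kappa+1)}2\Big). \tag{3}$$

We show that every $s(w)$ is nonnegative.

### 3.3 Interior vertices

Let $abc$ be the counterclockwise triangle of an interior vertex $w$, with angles $A,B,C$. Summing over its three directed sides $v$, with midpoints $o_v$, define

$$F_j=\sum_vf_j(v),\qquad E=\sum_v\sum_j\big(d_j(o_v)-d_j(w)\big)f_j(v).$$

Then

$$s(w)=\sum_jd_j(w)\,(D-F_j)+(D-E). \tag{4}$$

**Lemma 2** $F_j\le D$ for $j=1,2,3$.

*Proof* Write $b-a=2\cos\beta_{ab}\,e(\varphi_{ab})$, and likewise for the other sides, with $\varphi_{ac}=\varphi_{ab}+A$. Assign to $a$ the arc of directions

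$$I_a=[\varphi_{ac}-\beta_{ac},\ \varphi_{ab}+\beta_{ab}].$$

Since $\cos\beta_{ab}=\rho\sin C$, we have $\beta_{ab}\ge90^\circ-C$. Hence the length $\gamma_a=\beta_{ab}+\beta_{ac}-A$ of this arc is nonnegative.

The arcs $I_a,I_b,I_c$ follow each other around the circle, separated by gaps of lengths $\theta_{ab}=180^\circ-2\beta_{ab}$, and so on. In the coordinate $u=\alpha-\alpha_j$,

$$F_j=\int_{I_a\cup I_b\cup I_c}\zeta(u)\,du,\qquad\zeta=-\psi'.$$

The function $\zeta$ is even and is positive in two places only:

- on the *peak* $u=180^\circ+x$, $|x|<16^\circ$, where it equals $\frac34-|x|/L$;
- on the two *flanks* $16^\circ<|u|<40^\circ$, where it equals $\frac14$.

Its positive part has integral $4M<0.42$.

*Lower bounds for $D$.* Consider a vertex of the triangle with arc length $\gamma$. Let $\beta,\beta'$ belong to its two sides, and put $\theta=180^\circ-2\beta$. Then

$$\operatorname{area}(abc)=2\cos\beta\cos\beta'\sin(\beta+\beta'-\gamma)\le\cos\beta\,\big(1+\sin(\beta-\gamma)\big).$$

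Consequently,

$$D\ge\Lambda(\theta+\gamma,\gamma),\qquad\Lambda(X,\gamma):=t-\sin\tfrac{X-\gamma}2-\tfrac12\sin X+\tfrac12\sin\gamma, \tag{5}$$

$$D\ge t-\sin\tfrac\theta2-\tfrac12\sin\theta. \tag{6}$$

We have $\partial_X\Lambda=-\cos\frac{3X-\gamma}4\cos\frac{X+\gamma}4$ and $\theta+2\gamma\le360^\circ$. So, on the relevant range, $\Lambda$ decreases up to $X=120^\circ+\gamma/3$ and increases afterwards. This gives

$$D\ge t-\tfrac32\sin\big(60^\circ-\tfrac\gamma3\big)+\tfrac12\sin\gamma\ \ge\ \tfrac\gamma4+\tfrac12\sin\gamma\ \ge\ \tfrac34\gamma-\tfrac1{12}\gamma^3. \tag{7}$$

If an arc has length at least $34^\circ$, or a gap has length at most $40^\circ$, then (7) or (6) gives $D>0.42$ and we are done. Assume otherwise. Then at most one arc meets the peak, at most two meet the flanks, and none meets both.

*Case 1: no arc meets the peak.* If $\gamma$ is the largest arc length, then $F_j\le\gamma/2\le D$ by (7).

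In the remaining cases let $I_a$ meet the peak.

*Case 2: both other arcs meet the flanks.* The gap between them lies in $|u|<40^\circ$. Write its length as $80^\circ-r$. The two arcs contribute at most $r/4$.

The right side of (6) is convex in $\theta$, and its tangent at $80^\circ$ gives $D\ge0.163+0.469r$. Also $D\ge0.72\gamma_a$ by (7). Since $\int(\frac34-|x|/L-\lambda)_+\,dx=L(\frac34-\lambda)^2$ for $\lambda\le\frac34$, we get

$$F_j\le\tfrac r4+0.288\gamma_a+0.462^2L<0.6\,(0.163+0.469r)+0.4\cdot0.72\gamma_a\le D.$$

*Case 3: at most one arc meets a flank.* By reflection we may assume that $I_c$ does not. Put

$$\gamma=\max(\gamma_a,\gamma_b),\qquad\theta_{ab}+\gamma=120^\circ+\delta.$$

Let $I_a$ end at $180^\circ+x_0$. Then $I_a\subset180^\circ+[x_0-\gamma,x_0]$, and $I_b\subset\delta-60^\circ+[x_0-\gamma,x_0]$ modulo $360^\circ$. Therefore, for every $\lambda$,

$$F_j\le\lambda\gamma+\int_{\mathbb R}\Big[\big(\tfrac34-\tfrac{|x|}L\big)_++\tfrac14\mathbf 1_{\{x>20^\circ-\delta\}}-\lambda\Big]_+dx. \tag{8}$$

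If $\delta\le14.5^\circ$, then $20^\circ-\delta>L/4$. Take $\lambda=\frac34-\frac\gamma2$. The integral is at most $\frac32L(\gamma/2)^2$, so $F_j\le\frac34\gamma-0.36\gamma^2\le D$ by (7).

If $\delta>14.5^\circ$, take $\lambda=0.69$. The integral in (8) is at most

$$\tfrac L2(0.06^2+0.31^2)<0.0186\quad\text{if }\delta\le20^\circ,\qquad 0.31^2L<0.0358\quad\text{for all }\delta.$$

For $X\in\{134.5^\circ,140^\circ\}$ and $\gamma<34^\circ$, Taylor's formula gives

$$\Lambda(X,\gamma)\ge\Lambda(X,0)+\tfrac12\big(1+\cos\tfrac X2\big)\gamma+\Big(\tfrac18\sin\tfrac{X-34^\circ}2-\tfrac\gamma{12}\Big)\gamma^2 .$$

Hence

$$\Lambda(134.5^\circ,\gamma)\ge0.0202+0.69\gamma,$$

$$\Lambda(140^\circ,\gamma)\ge0.0379+0.671\gamma+\tfrac1{20}\gamma^2\ge0.0360+0.69\gamma.$$

Since $\Lambda$ increases for $X\ge134.5^\circ$, (5) gives $F_j\le D$ both for $\delta\le20^\circ$ and for $\delta\ge20^\circ$. □

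**Lemma 3** $E\le0.995\,D$.

*Proof* Put $V(\alpha)=\sum_j\Psi_j(\alpha)e(\alpha_j)$. The side $ab$, with parameters $\varphi,\beta$ and outer normal $e(\varphi-90^\circ)$, contributes to $E$ the amount

$$\rho\cos C\ \ e(\varphi-90^\circ)\cdot\big(V(\varphi+\beta)+V(\varphi-\beta)\big). \tag{9}$$

Write $\alpha=\omega+u$ with $\omega\in30^\circ+60^\circ\mathbb Z$ and $0\le u\le60^\circ$, and put $u'=60^\circ-u$. Then

$$V(\alpha)=-\psi(u)\,e(\omega)+\psi(u')\,e(\omega+60^\circ).$$

This formula has three consequences.

(a) $|V|\le M$.

(b) $V=-V_1e(\alpha)+V_2e(\alpha+90^\circ)$, where $V_1=\psi(u)\cos u-\psi(u')\cos u'$ and $V_2=\psi(u)\sin u+\psi(u')\sin u'$. Moreover $V_1^2\le\frac34V_2$, because $\psi(u)\cos^2u\le\frac34\sin u$.

(c) Almost everywhere, $-V'\cdot e(\alpha)\le\frac34$ and $|V'\cdot e(\alpha+90^\circ)|\le\frac14\sin20^\circ<0.086$.

By (a), $E\le2M(|\cos A|+|\cos B|+|\cos C|)$. If the triangle has an obtuse angle $90^\circ+\xi$, then

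$$E\le2M(\sqrt2+1.71\xi)\le0.2962+0.36\xi,\qquad D\ge t-1+\sin\xi\ge0.299+0.63\xi,$$

which suffices. If it is not obtuse, then $E\le3M<0.315$, which suffices for $D\ge0.32$.

It remains to treat non-obtuse triangles with $D<0.32$. Put $S=2\sin A\sin B\sin C$, so that

$$D=(t-S)+(1-\rho^2)S,\qquad S>0.979.$$

We have $S=\sin A\,(\cos(B-C)+\cos A)$, and $\sin A\,(0.62+\cos A)<0.978$ for all $A$. Thus $\cos(B-C)>0.62$, and likewise for the other pairs of angles.

Let $\omega_a=\varphi+90^\circ-C$ and $\omega_b=\varphi+90^\circ+C$ be the directions from $a$ and $b$ to $w$. Put $\varepsilon=\beta-90^\circ+C\ge0$. Then $\sin(C-\varepsilon)=\rho\sin C$, and concavity of the sine gives $\varepsilon\cos C\le(1-\rho)\sin C$. The last factor in (9) equals

$$V(\omega_a)-V(\omega_b)+\int_{\omega_a}^{\omega_a+\varepsilon}V'+\int_{\omega_b-\varepsilon}^{\omega_b}V'.$$

Split $E=E_1+E_2$ accordingly, with $E_2$ containing the integrals.

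Collecting terms by sites gives $E_1=\frac12\sum V(\omega_a)\cdot(b-c)$, summed cyclically. Here $b-c=-2\rho\sin A\ e(\omega_a+90^\circ+C-B)$. By (b),

$$
\begin{aligned}
E_1&=-\rho\sum\sin A\,\big(V_2\cos(C-B)+V_1\sin(C-B)\big)\\
&\le\frac3{16}\sum\sin A\,\frac{\sin^2(C-B)}{\cos(C-B)}\ \le\ 0.49\sum\sin A\,\big(1-\cos(C-B)\big).
\end{aligned}
$$

The last sum equals $\sum\sin A-2S$, which is at most $2(t-S)$. Thus $E_1\le0.98(t-S)$.

By (c), the scalar product of each integral with the outer normal is at most

$$\int_0^\varepsilon\big(\tfrac34\cos(C-u)+0.086\sin(C-u)\big)du\le\tfrac34(1-\rho)\sin C+0.086\,\varepsilon\sin C.$$

Using $\sum\sin C\cos C=S$ and $\sum\sin^2C\le\frac94$, we obtain

$$E_2\le\rho(1-\rho)(1.5S+0.387)\le0.95\,(1-\rho^2)S.$$

Hence $E\le0.98D$. □

By (4) and Lemmas 2 and 3, every interior vertex satisfies

$$s(w)\ge0.005\,D(w)\ge0. \tag{10}$$

### 3.4 Boundary vertices

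By symmetry, let $w$ lie on the bottom side, with the cell of $a$ on its left and that of $b$ on its right. Let the heights of the sites be $\cos p$ and $\cos q$, with $p,q\in[0,90^\circ]$. Put

$$x=60^\circ-p,\qquad y=60^\circ-q,\qquad b-a=2\cos\beta\,e(\varphi),\qquad\gamma=p+q+2\beta-180^\circ.$$

The lattice covering corresponds to $x=y=\gamma=0$.

**Lemma 4** We have $\gamma\ge0$. There is an absolute constant $c_0>0$ such that $s(w)\ge c_0\min(1,\,x^2+y^2+\gamma)$.

*Proof* *The transfer.* Write $a=w+\rho(-\sin P,\cos P)$ and $b=w+\rho(\sin Q,\cos Q)$. Then

$$p\ge|P|,\qquad q\ge|Q|,\qquad\varphi=\tfrac{P-Q}2,\qquad\beta\ge90^\circ-\tfrac{P+Q}2.$$

Hence $[-90^\circ-q,\ \varphi+\beta-180^\circ]$ and $[\varphi-\beta,\ p-90^\circ]$ are non-overlapping intervals in $[-180^\circ,0]$. Their total length is $\gamma$, so $\gamma\ge0$.

Let $J_j$ be the integral of $\Psi_j'$ over their union. For $j=1,2$ this union avoids the peak, and for $j=3$ it avoids the flanks. Therefore

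$$J_1,J_2\le\min(\tfrac14\gamma,2M),\qquad J_3\le\min(\tfrac34\gamma,2M).$$

Let $o=(a+b)/2$. Since $d_3(o)=h$,

$$J:=\sum_jd_j(o)J_j\le\min\Big(\frac{N+2h-1}4\,\gamma,\ 2MN\Big). \tag{11}$$

The vertex receives

$$\Phi=\sum_jd_j(o)f_j(a-b)+(d_2-d_1)(a)\,g(x)-(d_2-d_1)(b)\,g(y),$$

where $f_j(a-b)=J_j-\Psi_j(p-90^\circ)+\Psi_j(-90^\circ-q)$.

The values $\Psi_j(p-90^\circ)$ for $j=1,2,3$ are $-\psi(60^\circ+x)$, $\psi(x)$ and $\psi(60^\circ-x)$. Also $(d_2-d_1)(a)=(d_2-d_1)(o)-\frac{\sqrt3}2\ell$. With $k=\frac{\sqrt3}2\ell-h$, the terms involving $p$ or $x$ add up to

$$-\tfrac12(H+k)\chi(x)-\tfrac{\sqrt3}2\ell\,\psi(60^\circ+x)-h\,\psi(60^\circ-x)\ \le\ -\tfrac12(H+k)\chi(x).$$

The terms involving $q$ or $y$ are symmetric. With $\bar\chi=\frac12(\chi(x)+\chi(y))$, we obtain

$$\frac{s(w)}N\ge D+\Big(1-\frac{1-k}N\Big)\bar\chi-\frac JN. \tag{12}$$

For $x\ge0$ we have $\chi(x)=\psi(x)$. For $0\le u\le30^\circ$ we have $\chi(-u)=-\psi(\min(u,20^\circ))$. In particular, $\chi(x)$ has the sign of $x$ or vanishes, and $|\chi(x)|\le\min(M,\frac34|x|)$.

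*The length $\ell$.* Put $\sigma=(p+q)/2$ and $\nu=(p-q)/2$. Then $h=\cos\sigma\cos\nu$, and

$$\ell_0:=\sin p+\sin q=2\sin\sigma\cos\nu\le2\sqrt{1-h^2}.$$

By Pythagoras, $\ell^2=4\sin^2(\sigma-\frac\gamma2)-4\sin^2\sigma\sin^2\nu$. Therefore

$$\ell\le2\sin(\sigma-\tfrac\gamma2)\cos\nu\le\ell_0-\gamma h. \tag{13}$$

Put $D_0=t-\ell_0(h+\frac14)$, so that $D=D_0+(h+\frac14)(\ell_0-\ell)$.

*Case 1: $h\le0.395$.* Here $J/N\le\min(\gamma/4,2M)$ and $-1\le k\le1.74-h$. By (12) and (13),

$$\frac{s(w)}N\ge t-2\sqrt{1-h^2}\,\big(h+\tfrac14\big)-M\Big(1+\frac{0.74-h}{8.4}\Big)-2M(1-h-4h^2)_+ .$$

On $[0,0.395]$ the derivative of the right side is at most $-1.17+0.02+0.88<0$. Its value at $0.395$ exceeds $0.004$. This settles the case.

*Case 2: $h\ge0.395$.* Put $U(x)=\frac12-\sin(30^\circ-x)$. It has the sign of $x$, and $|U(x)|\le|x|$. We have

$$1-k=U(x)+U(y)+\tfrac{\sqrt3}2(\ell_0-\ell),\qquad\tfrac{\sqrt3}2M/N<0.011.$$

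By (11), $h(h+0.239)\gamma-J/N\ge0.0004\gamma$. Thus (12) and (13) give

$$\frac{s(w)}N\ge\frac W2+0.0004\gamma,\qquad W:=2D_0+2\bar\chi-\frac2N\big(U(x)+U(y)\big)\bar\chi .$$

It remains to bound $W$ below by a positive multiple of $x^2+y^2$.

Expanding $D_0$ gives $2D_0=R(x+y)-G(x)-G(y)$, where

$$R(z)=\tfrac{\sqrt3}2+\tfrac z2-\sin(120^\circ-z),$$

$$G(x)=\tfrac x2+\tfrac14\sin2x-\tfrac14\sin x-\tfrac{\sqrt3}4(2-\cos2x-\cos x).$$

Put $\eta=\chi-G-U\chi/N$. The signs and sizes of $U$ and $\chi$ imply

$$W\ge R(x+y)+\eta(x)+\eta(y)-0.18\,(xy)_+. \tag{14}$$

We claim that

$$\eta(x)\ge-0.35x^2\quad(x\ge0),\qquad\eta(x)\ge1.85x^2\quad(x\le0). \tag{15}$$

For $0\le x\le40^\circ$, the alternating series of $G$ yields

$$G(x)\le\tfrac34x-1.0825x^2-x^3Z(x),\qquad Z(x):=0.2916-0.3068x-0.0646x^2>0.$$

We distinguish three ranges of $x\ge0$.

- On $[0,16^\circ]$ we get $\eta(x)\ge-\big(\frac1{2L}-1.0825+\frac{0.75}{8.4}\big)x^2\ge-0.35x^2$.
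- On $[16^\circ,40^\circ]$ we have $\psi(x)\ge\frac34x-x^2/40^\circ$, the difference being $(x-20^\circ)^2/40^\circ$. The log-concave function $x^2Z(x)$ exceeds $0.015>M/8.4$ at both endpoints, so $x^3Z(x)\ge U\chi/N$. Hence $\eta(x)\ge-(1/40^\circ-1.0825)x^2\ge-0.35x^2$.
- On $[40^\circ,60^\circ]$ we have $\chi=0$. Also $G\le0$, because $G$ is concave, $G(0)=0$ and $G(40^\circ)<0$.

For $x=-u$ with $0\le u\le30^\circ$, the series gives

$$-G(-u)\ge\tfrac34u+1.0825u^2-0.2917u^3-0.3068u^4\ge\tfrac34u+0.845u^2.$$

Furthermore, $\chi(-u)\ge-\frac34u+1.1u^2$. This is clear for $u\le16^\circ$. On the two remaining linear pieces it follows by checking $u=16^\circ,20^\circ,30^\circ$. Since $U\chi/N\le0.09u^2$, (15) is proved.

Now assume $x\le y$ and put $z=x+y$. Concavity of the sine gives $R(z)\ge0$. From $R(z)=\frac{\sqrt3}2(1-\cos z)+\frac12(z-\sin z)$ we get $R(z)\ge0.433z^2$ on $[0,90^\circ]$ and $R(z)\ge1.15$ for $z\ge90^\circ$. Inserting (15) into (14) gives four cases.

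- If $z>90^\circ$, then $W\ge1.15-0.88(\pi/3)^2>0.18$.
- If $x\ge0$ and $z\le90^\circ$, then $W\ge0.08(x^2+y^2)$.
- If $z<0$, then $x<0$ and $|y|\le|x|$, so $W\ge1.3x^2$.
- If $x<0\le z$, then $W\ge0.433(x+y)^2+1.85x^2-0.35y^2$. This form is positive definite, because $2.283\cdot0.083>0.433^2$.

This proves the lemma. □

### 3.5 Corners

**Lemma 5** At a corner, $s(w)\ge0.3\,(\tau^2+1-\rho)$.

*Proof* The distances from the site to the two sides are

$$h=\rho\sin(30^\circ+\tau)=\sin(30^\circ+x),\qquad h'=\rho\sin(30^\circ-\tau)=\sin(30^\circ+x'),$$

which define $x,x'\in[-30^\circ,30^\circ]$. Concavity of the sine gives

$$0\le\tau-x\le(1-\rho)\tan(30^\circ+\tau),\qquad0\le-\tau-x'\le(1-\rho)\tan(30^\circ-\tau).$$

The two tangents add up to at most $\sqrt3$. From the definition of the deficit,

$$D\ge0.99\tau^2+0.59(1-\rho).$$

Since $g'\ge-\frac14$ and $g(\tau)+g(-\tau)=\frac18(\tau-20^\circ)_+\le0.09\tau^2$, we have

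$$g(x)+g(x')\le0.09\tau^2+\tfrac{\sqrt3}4(1-\rho)\le D.$$

The corner receives

$$\Phi=(H-h-2h')\big(g(x)+g(x')\big)-(h-h')\,g(x').$$

Here $0\le H-h-2h'\le H$, $\ 0\le h-h'\le\sqrt3\sin\tau$ and $-g(x')\le\frac38|x'|$. Hence

$$\Phi\le HD+0.65\tau^2+0.19(1-\rho),$$

and the claim follows from $N=H+1$. □

## 4 Optimal archives for linear Pareto fronts

**Theorem 1** *Let $\kappa\ge5$ be real. If $m$ closed unit discs cover an equilateral triangle of side $\sqrt3\,\kappa$, then*

$$m\ge\frac{\kappa(\kappa+1)}2.$$

*Equality holds if and only if $\kappa$ is an integer and the centres form the centred simplex lattice of order $\kappa$ in that triangle.*

*Proof* Project the centres onto the triangle. This preserves the covering property. Move them by at most $\varepsilon$ into the interior and into general position, and shrink the figure by the factor $1/(1+\varepsilon)$.

We obtain a covering by unit discs with parameter $\kappa_\varepsilon=\kappa/(1+\varepsilon)$. For small $\varepsilon$ the height is at least $7.4$, so Sect. 3 applies. By (10) and Lemmas 4 and 5, all terms in (3) are nonnegative. Letting $\varepsilon\to0$ proves the inequality. By (2), the lattice attains it.

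Suppose that equality holds. Then all $2m+1$ terms in (3) tend to zero. Pass to a sequence $\varepsilon\to0$ along which the diagram has a fixed combinatorial type. The three local estimates show that, in the limit:

- each corner site lies on the bisector, at distance 1 from the corner;
- the two sites of each boundary vertex have height $\frac12$ and distance $\sqrt3$;
- the three sites of each interior vertex form an equilateral triangle of side $\sqrt3$.

The first two facts imply that $\kappa$ is an integer. They also imply that every site whose cell meets the boundary belongs to the centred simplex lattice.

Every interior vertex is joined to a boundary vertex by a path of interior edges. Along such a path, each new site completes an equilateral triangle with two adjacent lattice points. So it lies in the same planar lattice.

The triangle contains exactly $m$ points of this lattice. They are at least $\sqrt3$ apart, so each of them must be a site in order to be covered. Finally, these points are interior to the triangle, so the initial projection moved no centre. □

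Since the triangle has area $t\kappa^2$ and perimeter $4t\kappa$, Theorem 1 is inequality (1). The equality cases show that its coefficient $\frac14$ cannot be increased.

**Theorem 2** *Consider a three-objective problem with Pareto front $F^*=\{z\ge0:z_1+z_2+z_3=1\}$. For $m\ge15$ put $\kappa_m=(\sqrt{8m+1}-1)/2$. Every archive $Y$ of size $m$, whether on the front or not, satisfies*

$$\Delta_\infty(Y,F^*)\ge\frac{\sqrt{2/3}}{\kappa_m}.$$

*Equality holds if and only if $m=n(n+1)/2$ for an integer $n$ and $Y=Y_n$. In particular, $Y_n$ is the unique optimal archive of its size for every $n\ge5$.*

*Proof* Let $r=\Delta_\infty(Y,F^*)$. The discs of radius $r$ around the projections of $Y$ onto $F^*$ cover $F^*$, which has side $\sqrt2$. After scaling, this is a covering by unit discs with $\kappa=\sqrt{2/3}/r$. If $\kappa>\kappa_m\ge5$, then Theorem 1 is violated. This proves the bound.

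If equality holds, Theorem 1 shows that $\kappa_m=n$ is an integer and that the projections form $Y_n$. These points are interior to $F^*$, so each point of $Y$ lies on the normal line through its projection.

If one of them were off the plane, its ball of radius $r$ would cut the plane in a disc of radius less than $r$. We could then move its projection slightly and still cover $F^*$ with radius $r$. This contradicts the uniqueness in Theorem 1. Thus $Y=Y_n$. The converse is (2). □

For all $m\ge15$, Theorem 2 and (2) place the optimal value between $\sqrt{2/3}/\kappa_m$ and $\sqrt{2/3}/\lfloor\kappa_m\rfloor$.

The uncontracted design of Das and Dennis with $n(n+1)/2$ points has Hausdorff distance $\sqrt{2/3}/(n-1)$. It therefore misses the optimum by exactly the factor $n/(n-1)$ for $n\ge5$.

Melissen [8] showed that the lattice covering is optimal for $m=1,3,6,10$. Combining his result with Theorem 1 gives the following statement.

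**Corollary 1** *For every $n\ge1$, the least radius of $n(n+1)/2$ equal discs that cover an equilateral triangle of side 1 is $1/(n\sqrt3)$.*

## 5 Conclusions and outlook

On an equilateral linear three-objective front, the optimal Hausdorff archive of every triangular size $m\ge15$ is unique and explicit. It is the usual simplex-lattice design after a contraction. The proof is global and makes no assumption on the structure of competing archives.

The result does not cover finite $p$ or non-equilateral fronts. For sizes between triangular numbers it gives bounds but not the optimal archive. Lemma 2 uses the fact that the deficit grows linearly with the overlap of three discs. This is specific to $p=\infty$, so the averaged indicators will need a different transfer rule.
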